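\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\keq}{\kappa_{\rm eq}}
\newcommand{\reach}{\rightsquigarrow}

\begin{document}

\title{\LARGE \bf The Critical Coupling for Global Stabilization of\\ Multi-Species Wasserstein Gradient Flows Through One Species}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
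We study when a control acting on one species can drive a McKean--Vlasov system on the torus to a given stationary state from every initial condition.
The interactions are smooth and reciprocal, and the interaction energy of the unactuated species is assumed convex in the directions that the actuated species does not sense.
We prove that global exponential stabilization by finitely many inputs is possible exactly above a finite critical cross-coupling $\kappa^\star$, and we characterize the case $\kappa^\star=0$ through the wells of a free energy.
For the uniform state of two noisy Kuramoto communities with self-coupling $2<K\le3$, we show that $\kappa^\star$ equals the value predicted by equilibrium theory.
For large $K$ that prediction, $K-\sqrt{2K}+O(1)$, is wrong.
A rotating field that exploits rare phase slips does better, and the sharp law is $K-\kappa^\star\sim\sqrt{K\log K/8}$.
\end{abstract}

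\section{Introduction}
\label{sec:introduction}

Systems of McKean--Vlasov equations are the mean-field description of several diffusing populations that act on one another.
They model, among other things, coupled communities of neurons~\cite{Meylahn} and the segregation of species~\cite{Giunta}.
With reciprocal interactions they are Wasserstein gradient flows, and their free energy often has several wells.

Kalise, Moschen, and Pavliotis~\cite{KMP}, building on their work for a single density~\cite{KMP25,KMP26}, determined when linear feedback on one species stabilizes a stationary state locally.
Their criterion does not depend on the strength of the cross-interaction.
For two Kuramoto communities, any nonzero cross-coupling suffices.
Suppressing an established synchronization, however, is a global problem, and there the strength matters: the actuated species is a probability measure, so the force it exerts is bounded however large the control is.
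Indirect control has also been studied in leader-follower models~\cite{AlbiKalise,diBernardo}.
In particular,~\cite{Maffettone} finds the leader mass needed to sustain a follower profile and proves global convergence for followers that do not interact.
We are not aware of a characterization of global stabilization in the setting of~\cite{KMP}, where the unactuated species may have to be pulled out of a well of their own making.

We give such a characterization for smooth data, under the convexity assumption~(V) of Section~\ref{sec:global}.
There is a finite critical coupling, and it vanishes exactly when the unactuated species have no well away from the target.
For the Kuramoto model we then ask whether the critical coupling can be read from the equilibria, as the coercive field of a mean-field ferromagnet is.
It can for self-couplings $K\le3$, which include the value simulated in~\cite{KMP}.
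It cannot for large $K$, where we find the sharp asymptotics.
The exact value for $K>3$ is left open.

The general argument uses quasi-static deformation in the spirit of~\cite{CoronTrelat}.
The link between weak controls and the attractors of the free dynamics is classical in finite dimensions~\cite{ColoniusKliemann}.
Time-dependent fields are known to reverse a magnetic moment below its static switching field~\cite{SunWang}.
That effect comes from precession, whereas the one found here comes from noise.

Section~\ref{sec:dynamics} reduces the problem to one for the unactuated species.
Section~\ref{sec:global} establishes the critical coupling, Section~\ref{sec:examples} computes it in the two models of~\cite{KMP}, and Section~\ref{sec:conclusion} lists open questions.

\paragraph*{Notation}
The torus is $\T^d=(\R/\mathbb Z)^d$, and $\Pcal$ is the set of probability measures on it.
Measures are identified with their densities, $\Ent(\mu)\coloneqq\int\mu\log\mu$, and $\|\cdot\|_1$ is the total variation norm.
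For $\mu=(\mu_1,\dots,\mu_N)$ we write $\mu'\coloneqq(\mu_2,\dots,\mu_N)$.
Closures and neighborhoods of states are taken in $L^2$.
The constant $C$ may change from line to line.

\section{Dynamics with One Actuated Species}
\label{sec:dynamics}

Let $N\ge2$, $\sigma_i>0$, and $V_i,W_{ij}\in C^\infty(\T^d)$, with $W_{ji}(x)=W_{ij}(-x)$.
The free energy is
\[
\F(\mu)\coloneqq\sum_i\Big(\sigma_i\Ent(\mu_i)+\!\int\! V_i\,d\mu_i\Big)+\frac12\sum_{i,j}\int W_{ij}*\mu_j\,d\mu_i .
\]
Given smooth shape functions $\alpha_1,\dots,\alpha_m$, the system controlled through species $1$ is
\begin{equation}
\label{eq:full}
\partial_t\mu_i=\nabla\cdot\Big[\mu_i\nabla\Big(\frac{\delta\F}{\delta\mu_i}+\mathbf 1_{\{i=1\}}\sum_{k=1}^m u_k(t)\alpha_k\Big)\Big].
\end{equation}
We use the following standard facts about parabolic equations of this type, with drifts that are bounded in time and smooth in space.
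Solutions exist globally and are unique.
For $t\ge1$ they obey $C^k$ bounds and a positive lower bound that do not depend on the initial measure.
On bounded time intervals they depend continuously in $L^2$ on the initial state and on the potentials in $L^2(0,T;C^1)$.
By these bounds and energy dissipation, each gradient flow below approaches a stationary state along a sequence of times.

Fix a stationary state $\bar\mu$, which is smooth and positive, and let $L_{\rm ms}$ be the linearization at $\bar\mu$ on perturbations of zero mean.
As in~\cite{KMP}, $\delta_1^\star$ denotes the least eigenvalue of $-L_{\rm ms}$ having an eigenfunction with vanishing first component, or $+\infty$ if there is none.
We call $\bar\mu$ \emph{globally $\delta$-stabilizable} if there are $\alpha_1,\dots,\alpha_m$ and $C$ such that every $\mu(0)\in\Pcal^N$ admits a control with $|u(t)|\le Ce^{-\delta t}$ and
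\[
\|\mu(t)-\bar\mu\|_{L^2}\le Ce^{-\delta t},\qquad t\ge1.
\]

To vary the strength of the cross-interaction, we multiply $W_{1j}$ and $W_{j1}$, $j\ge2$, by $\kappa>0$.
We keep $\bar\mu$ stationary by adding $(1-\kappa)W_{j1}*\bar\mu_1$ to $V_j$ and $(1-\kappa)\sum_{j\ge2}W_{1j}*\bar\mu_j$ to $V_1$.
These corrections are constants when $\bar\mu$ is uniform.
Up to a constant, the energy $\G(\mu')\coloneqq\F(\bar\mu_1,\mu')$ does not depend on $\kappa$.
The unactuated species solve
\begin{equation}
\label{eq:reduced}
\partial_t\mu_i=\nabla\cdot\Big[\mu_i\nabla\Big(\frac{\delta\G}{\delta\mu_i}+\kappa W_{i1}*(\rho(t)-\bar\mu_1)\Big)\Big]
\end{equation}
for $i\ge2$, with $\rho=\mu_1$.

Now regard any measurable path $\rho$ in $\Pcal$ as a control for~\eqref{eq:reduced}.
Write $\mu'\reach\tilde\mu'$ if $\tilde\mu'$ lies in the closure of the set of states reachable from $\mu'$.
This relation is transitive by continuous dependence.
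We call $\mu'$ \emph{trapped} if $\mu'\not\reach\bar\mu'$.
A trapped state stays at a positive distance from $\bar\mu'$ whatever is done to species $1$.
Below the rate $\delta_1^\star$, this is the only obstruction.

\begin{proposition}
\label{prop:reduction}
If no state is trapped, then $\bar\mu$ is globally $\delta$-stabilizable for every $\delta\in(0,\delta_1^\star)$.
\end{proposition}

\begin{proof}
By~\cite[Thm.~III.2]{KMP}, for $\delta<\delta_1^\star$ and $m$ large, the shape functions that satisfy the Hautus condition at all eigenvalues $\lambda\le\delta$ of $-L_{\rm ms}$ form an open dense set in $H^1$.
We take them smooth.
Pole placement on these finitely many modes gives a linear feedback whose closed-loop linearization is sectorial on $H^{-1}$, with spectrum in $\{\operatorname{Re}\lambda<-\delta\}$.
The nonlinear remainder is a bounded quadratic map from $L^2$ to $H^{-1}$.
By linearized stability~\cite[Thm.~5.1.1]{Henry}, solutions starting in some open ball $\mathcal O$ around $\bar\mu$ decay uniformly at rate $\delta$.

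Take $u=0$ for one unit of time.
The state then belongs to a fixed compact set $\mathcal K$ of smooth positive densities.
Given $\mu^0\in\mathcal K$, choose a path $\rho$ on $[0,T]$ for which the solution of~\eqref{eq:reduced} satisfies $(\bar\mu_1,\mu'(T))\in\mathcal O$.
After mollifying $\rho$ and interpolating linearly near $t=0$ and $t=T$, we may assume that it is smooth and positive, with $\rho(0)=\mu_1^0$ and $\rho(T)=\bar\mu_1$.
Solve $\nabla\cdot(\rho\nabla\psi)=\partial_t\rho$ at each time.
Then $(\rho,\mu')$ solves~\eqref{eq:full} with the control potential $\psi-\frac{\delta\F}{\delta\mu_1}(\rho,\mu')$.
A sufficiently long Fourier truncation of this potential steers a neighborhood of $\mu^0$ into $\mathcal O$.

Finitely many such neighborhoods cover $\mathcal K$.
Hence finitely many shape functions and bounded controls bring every state into $\mathcal O$ within a bounded time, after which we use the linear feedback.
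\end{proof}

The resulting controller is a switched one.
The state at time $1$ selects one of finitely many programs, which is followed by a linear feedback.

\section{Global Control Strategies}
\label{sec:global}

For signed measures $\nu=(\nu_2,\dots,\nu_N)$, set
\[
\Wcal(\nu)\coloneqq\sum_{i,j\ge2}\int W_{ij}*\nu_j\,d\nu_i,\quad
\mathcal S\nu\coloneqq\sum_{j\ge2}W_{1j}*\nu_j,
\]
with the kernels taken at $\kappa=1$, and $\|\nu\|_\sigma^2\coloneqq\sum_{i\ge2}\sigma_i\|\nu_i\|_1^2$.
Throughout this section we assume the following.

\smallskip
\noindent\textbf{(V)} \emph{If each $\nu_i$ has zero mass and $\mathcal S\nu=0$, then $\Wcal(\nu)\ge0$.}
\smallskip

For $N=2$, this means that $\widehat W_{12}(k)\ne0$ for every $k\ne0$ with $\widehat W_{22}(k)<0$.
It holds in both models of~\cite{KMP}, and for any $W_{22}$ if no Fourier coefficient of $W_{12}$ vanishes.

\subsection{Moving along equilibria}

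Under~(V), there is a nonzero vector $\zeta=(\zeta_1,\dots,\zeta_n)$ of zero-mean trigonometric polynomials such that $M(\nu)\coloneqq\int\zeta\,\mathcal S\nu\,dx$ satisfies
\begin{equation}
\label{eq:convex}
\Wcal(\nu)+|M(\nu)|^2\ge-\tfrac12\|\nu\|_\sigma^2
\end{equation}
whenever the $\nu_i$ have zero mass.
Indeed, let $\zeta$ consist of the first $n$ nonconstant real Fourier modes, multiplied by $n$.
If~\eqref{eq:convex} failed for each $n$ at some $\nu^n$ with $\|\nu^n\|_\sigma=1$, then a weak-$*$ limit point $\nu$ would satisfy $\mathcal S\nu=0$ and $\Wcal(\nu)\le-\frac12$, contrary to~(V).

For $p\in\R^n$, define
\[
\G_p(\mu')\coloneqq\G(\mu')+\tfrac12|M(\mu')-p|^2,\qquad\Phi(p)\coloneqq\min\G_p .
\]
Let $\mathcal C$ be the critical set of $\Phi$, and put $c_\zeta\coloneqq\min\bar\mu_1/\|\zeta\|_\infty$.

\begin{proposition}
\label{prop:landscape}
Assume (V).
\begin{enumerate}
\item[(a)] $\G_p$ has exactly one stationary state $\mu^p$, and $\mu^p$ and $\Phi(p)$ are real analytic in $p$.
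\item[(b)] $\mathcal C$ is compact, and $p\mapsto\mu^p$ maps it homeomorphically onto the set of stationary states of $\G$, preserving the value of the energy and local minimality.
\item[(c)] Let $\Omega_\kappa\coloneqq\{|\nabla\Phi|<c_\zeta\kappa\}$ and $q\in\Omega_\kappa$.
Then $\mu'\reach\mu^q$ for all $\mu'$ near $\mu^q$, and $\mu^p\reach\mu^q$ for all $p$ in the component of $\Omega_\kappa$ containing $q$.
\end{enumerate}
\end{proposition}

\begin{proof}
A minimizer of $\G_p$ exists by lower semicontinuity, and it is stationary.
Let $\mu^p$ be any stationary state and $\nu=\mu'-\mu^p$.
Expanding $\G_p$ at $\mu^p$ and using Pinsker's inequality and~\eqref{eq:convex}, we get
\begin{multline}
\label{eq:growth}
\G_p(\mu')-\G_p(\mu^p)=\sum_{i\ge2}\sigma_i\int\mu_i\log\frac{\mu_i}{\mu_i^p}\\
+\tfrac12\Wcal(\nu)+\tfrac12|M(\nu)|^2\ge\tfrac14\|\nu\|_\sigma^2 .
\end{multline}
This gives uniqueness.
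The Gibbs fixed-point equation for $\mu^p$ is analytic on $\R^n\times C(\T^d)^{N-1}$, and its derivative in the state is a compact perturbation of the identity.
An element $\nu$ of its kernel has zero mass and satisfies $\sum_i\sigma_i\int\nu_i^2/\mu_i^p+\Wcal(\nu)+|M(\nu)|^2=0$.
Since $\int\nu_i^2/\mu_i^p\ge\|\nu_i\|_1^2$, \eqref{eq:convex} forces $\nu=0$.
The analytic implicit function theorem proves (a).

We have $\nabla\Phi(p)=p-M(\mu^p)$, and $M$ is bounded on $\Pcal^{N-1}$.
Thus $\mathcal C$ is compact, and $p\mapsto\mu^p$ and $M$ are inverse bijections between $\mathcal C$ and the stationary states of $\G$.
Moreover,
\begin{equation}
\label{eq:compare}
\Phi(M(\mu'))\le\G(\mu'),\qquad\G(\mu^p)\le\Phi(p),
\end{equation}
with equality at stationary states and on $\mathcal C$.
As both maps are continuous, (b) follows.

By reciprocity, the choice $\rho=\bar\mu_1+\kappa^{-1}(M(\mu')-q)\cdot\zeta$ turns~\eqref{eq:reduced} into the gradient flow of $\G_q$.
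This $\rho$ belongs to $\Pcal$ as long as $|M(\mu')-q|\le c_\zeta\kappa$.
Since $\G_q$ decreases along its flow, \eqref{eq:growth} gives
\[
|M(\mu'(t))-q|\le|\nabla\Phi(q)|+C\big(\G_q(\mu'(0))-\Phi(q)\big)^{1/2}.
\]
The last term is small for $\mu'(0)$ near $\mu^q$, which proves the first claim in (c).
For $\mu'(0)=\mu^p$, it tends to zero with $|p-q|$, uniformly for $q$ in compact sets.
The second claim follows by subdividing a path in $\Omega_\kappa$.
\end{proof}

\subsection{The critical coupling}

A \emph{well} is a connected component of the set of stationary states of $\G$ that consists entirely of local minimizers.

\begin{theorem}
\label{thm:threshold}
Assume (V).
Then $\delta_1^\star$ is positive and independent of $\kappa$, and there is $\kappa^\star\in[0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] If $\kappa>\kappa^\star$, then $\bar\mu$ is globally $\delta$-stabilizable for every $\delta\in(0,\delta_1^\star)$.
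\item[(ii)] If $0<\kappa\le\kappa^\star$, then some state is trapped.
\item[(iii)] $\kappa^\star=0$ if and only if every well contains $\bar\mu'$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $-L_{\rm ms}(0,\nu)=\lambda(0,\nu)$ with $\nu\ne0$.
The first component of this equation says $\mathcal S\nu=0$, and the others do not involve $\kappa$.
Write $\nu_i=-\nabla\cdot(\bar\mu_i\nabla\psi_i)$.
Testing with $\psi_i$ gives
\[
\lambda\sum_{i\ge2}\int|\nabla\psi_i|^2d\bar\mu_i=\sum_{i\ge2}\sigma_i\int\frac{\nu_i^2}{\bar\mu_i}+\Wcal(\nu)>0 .
\]
This proves the claims on $\delta_1^\star$.

Let $\mathcal J$ be the set of $\kappa>0$ for which no state is trapped.
Mixing $\rho$ with $\bar\mu_1$ reproduces any weaker coupling, so $\mathcal J$ is closed under increasing $\kappa$.
With $\rho=\bar\mu_1$, every state approaches some $\mu^p$ with $p\in\mathcal C$.
For large $\kappa$, the set $\Omega_\kappa$ contains a ball containing $\mathcal C$, so $\kappa\in\mathcal J$ by Prop.~\ref{prop:landscape}(c).

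The set $\mathcal J$ is also open.
Let $\kappa\in\mathcal J$, and let $\mathcal N$ be an open neighborhood of $\bar\mu'$ given by Prop.~\ref{prop:landscape}(c) at coupling $\kappa/2$.
After one unit of time with $\rho=\bar\mu_1$, all states lie in a compact set.
Each point of that set is steered into $\mathcal N$ by some path, and the same path works for nearby points and nearby couplings.
By compactness, all couplings near $\kappa$ belong to $\mathcal J$.
Hence $\mathcal J=(\kappa^\star,\infty)$, and (i) and (ii) follow from Prop.~\ref{prop:reduction}.

Being the compact critical set of a real analytic function, $\mathcal C$ has finitely many components, and $\Phi$ is constant on each of them~\cite{BierstoneMilman}.
Assume that every well contains $\bar\mu'$, and fix $\kappa>0$ and $\mu'$.
Among the $p\in\mathcal C$ with $\mu'\reach\mu^p$, choose one that minimizes $\Phi$.
If its component were not a well, there would be a point $q$ in the same component of $\Omega_\kappa$ with $\Phi(q)<\Phi(p)$.
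Then $\mu^p\reach\mu^q$, and by~\eqref{eq:compare} the free flow from $\mu^q$ would approach a stationary state of energy below $\Phi(p)$, a contradiction.
So the component of $\mu^p$ contains $\bar\mu'$, and $\mu'\reach\mu^p\reach\bar\mu'$.
Thus $\kappa^\star=0$.

Conversely, let $Z\subset\mathcal C$ correspond to a well that does not contain $\bar\mu'$, and let $\Phi_0$ be the value of $\Phi$ on $Z$.
Choose a bounded open set $O\supset Z$ such that $\overline O\cap\mathcal C=Z$ and $\Phi\ge\Phi_0$ near $\overline O$.
Then $\Phi>\Phi_0$ on $\partial O$, since a point of equality would be critical.
Fix a noncritical value $\Phi_1\in(\Phi_0,\min_{\partial O}\Phi)$.
Along~\eqref{eq:reduced},
\[
\frac{d\G}{dt}\le-\mathcal D+C\kappa\sqrt{\mathcal D},\quad
\mathcal D\coloneqq\sum_{i\ge2}\int\Big|\nabla\frac{\delta\G}{\delta\mu_i}\Big|^2d\mu_i .
\]
For $\kappa\le1$ and $p\in Z$, all trajectories from $\mu^p$ stay in a $C^1$-compact set of positive densities.
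On its intersection with $\{\G=\Phi_1\}$, the function $\mathcal D$ has a positive lower bound.
For small $\kappa$ we therefore have $\G\le\Phi_1$ at all times.
By~\eqref{eq:compare}, $M(\mu'(t))$ never reaches $\partial O$.
Since $M(\bar\mu')\notin\overline O$, the state $\mu^p$ is trapped.
\end{proof}

\section{Examples and Sharp Thresholds}
\label{sec:examples}

\subsection{The two-community noisy Kuramoto model}

Let $d=1$, $N=2$, $\sigma_i=1$, $V_i=0$, and $W_{ij}(x)=-K_{ij}\cos(2\pi x)$, with $K_{11}=K_{22}=K>0$ and $K_{12}=K_{21}=\pm\kappa$.
The target is the uniform state.
Assumption~(V) holds, and $\delta_1^\star=16\pi^2$ by~\cite[Cor.~IV.1]{KMP}.

In the proofs we multiply lengths by $2\pi$ and times by $4\pi^2$.
Writing $\mu$ for $\mu_2$, $z_k\coloneqq\int e^{\ii kx}d\mu$, and $z\coloneqq z_1$, equation~\eqref{eq:reduced} becomes
\begin{equation}
\label{eq:kuramoto}
\partial_t\mu=\partial_x^2\mu-\partial_x\big(\mu\operatorname{Im}(Fe^{-\ii x})\big),\quad F=Kz+h,
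\end{equation}
where $h=\pm\kappa\int e^{\ii x}d\rho$ is an arbitrary complex control with $|h|\le\kappa$.
Equivalently,
\begin{equation}
\label{eq:modes}
\dot z_k=-k^2z_k+\tfrac k2\big(Fz_{k-1}-\overline Fz_{k+1}\big).
\end{equation}

For constant $h$, the stationary states are rotations of densities proportional to $e^{a\cos x}$, where $|K\Psi(a)-a|=|h|$.
Here $\Psi\coloneqq I_1/I_0$ is a ratio of modified Bessel functions.
It is increasing and strictly concave on $[0,\infty)$~\cite{Pearce}, with $\Psi'(0)=\frac12$ and $\Psi'=1-\Psi/a-\Psi^2$.
Set
\[
\keq(K)\coloneqq\max_{a\ge0}\big(K\Psi(a)-a\big),
\]
and let $a_*$ be the maximizer.
From $\Psi(a)=1-1/(2a)+O(a^{-2})$ we get $\keq=K-\sqrt{2K}+O(1)$ as $K\to\infty$.

Two natural designs fail when $\kappa<\keq$.
First, no equilibrium has $a=a_*$, so no path of equilibria joins the synchronized state to the uniform one.
Second, every energy-shaping feedback $h=-\nabla G(z)$ with $G\in C^1$ and $|\nabla G|\le\kappa$ leaves a nonuniform stationary state.
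Indeed, the function $\int_0^{|z|}\Psi^{-1}-K|z|^2/2+G(z)$ has negative radial derivative on $|z|=\Psi(a_*)$ and positive radial derivative near $|z|=1$.
It thus has a local minimum in between, and its critical points are stationary states.

\begin{theorem}
\label{thm:kuramoto}
For this model, the following hold.
\begin{enumerate}
\item[(i)] $\kappa^\star\le\keq$, and $\kappa^\star>0$ if and only if $K>2$.
If $\kappa>\kappa^\star$, the two shape functions $\cos(2\pi x)$ and $\sin(2\pi x)$ give global $\delta$-stabilization for every $\delta\in(0,16\pi^2)$.
\item[(ii)] $\kappa^\star=\keq$ for $K\le3$.
\item[(iii)] $K-\kappa^\star=(1+o(1))\sqrt{K\log K/8}$ as $K\to\infty$.
In particular, $\kappa^\star<\keq$ for all large $K$.
\end{enumerate}
\end{theorem}

At the value $K=3$ simulated in~\cite{KMP}, local stabilization is possible for every $\kappa>0$, whereas global stabilization is possible exactly for $\kappa>\keq(3)\approx0.342$.
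We prove (i) now.
Part (ii) follows from (i) and Prop.~\ref{prop:exact}, and part (iii) from Props.~\ref{prop:escape} and~\ref{prop:trap}.

\begin{proof}
The feedback $h=-z\min\{K,\kappa/|z|\}$ turns~\eqref{eq:kuramoto} into the gradient flow of $\Ent(\mu)-(K|z|-\kappa)_+^2/(2K)$.
Its stationary states satisfy $a=(K\Psi(a)-\kappa)_+$, which forces $a=0$ if $\kappa>\keq$.
Hence $\kappa^\star\le\keq$, and $\keq=0$ for $K\le2$.
For $K>2$, the stationary states of $\G$ are the uniform state, which is not a minimizer, and one circle of synchronized states.
That circle is therefore a well, so $\kappa^\star>0$.

Let $\kappa>\kappa^\star$.
The eigenvalues below $16\pi^2$ belong to the first harmonic, on which $L_{\rm ms}$ has the eigenvectors $(1,\pm1)$ with distinct eigenvalues.
The two shape functions thus satisfy the Hautus condition.
By the proof of Prop.~\ref{prop:reduction}, it remains to steer each smooth positive state into $\mathcal O$ with them.
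Species $1$ solves an equation of the form~\eqref{eq:kuramoto}, and the two inputs add an arbitrary complex number to its field $F_1$.

An input $U/\tau$ of duration $\tau\to0$ leaves $\mu_2$ unchanged and pushes $\mu_1$ forward by the time-one flow of $\operatorname{Im}(Ue^{-\ii x})$.
The resulting order parameter of species $1$ is continuous in $U$ and equals $U/|U|+o(1)$ as $|U|\to\infty$.
By a degree argument, it takes every value in the open unit disc.
Without input, it moves at bounded speed.
Impulses on a fine time grid therefore approximate any admissible $h$ in $L^2(0,T)$, and so bring $\mu_2$ as close to the uniform state as we wish.

A last impulse sets the order parameter of species $1$ to zero.
We then impose $F_1=0$, so that $h=0$ and $\mu_1$ solves the heat equation.
It becomes nearly uniform in a time independent of its starting value, and $\mu_2$ remains nearly uniform during that time if it started close enough.
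The state thus enters $\mathcal O$.
It still does so when the finitely many impulses are replaced by short bounded pulses.
\end{proof}

\subsection{The exact threshold at moderate coupling}

We build a barrier through the equilibrium $a=a_*$.
Its linear part is the adjoint null vector at this fold.
Its quadratic part is the $H^{-1/2}$ norm, in which the transport terms of~\eqref{eq:modes} telescope, as used in~\cite{FrouvelleLiu}.

\begin{proposition}
\label{prop:exact}
If $2<K\le3$ and $\kappa<\keq$, then the density proportional to $e^{a_*\cos x}$ is trapped.
\end{proposition}

\begin{proof}
\emph{Step 1: constants.}
Write $a=a_*$, $c_k\coloneqq I_k(a)/I_0(a)$, $e_k\coloneqq c_k/c_1$, and $e_k^\pm\coloneqq(e_{k-1}\pm e_{k+1})/2$.
Then $K\Psi'(a)=1$, $Kc_1=a+\keq$, and
\begin{equation}
\label{eq:bessel}
2kc_k=a(c_{k-1}-c_{k+1}).
\end{equation}
The power series give $\Psi(1.1)=0.48070\ldots$ and $\Psi'(1.1)=0.3319\ldots$.
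By concavity, $a\le1.1$, $c_1\le0.481$, and $\keq\le0.35$.
From~\eqref{eq:bessel}, $e_k\le(a/2)^{k-1}/k!$, $e_k^-=ke_k/a$, and $c_1=a(1-c_2)/2\ge0.43a$.

On sequences indexed by $k\ge2$, use the dual norms $\|y\|^2\coloneqq\sum2|y_k|^2/k$ and $\|y\|_*^2\coloneqq\sum k|y_k|^2/2$.
Let $\lambda\coloneqq\|(((-1)^{k-1}+c_1)e_k)\|_*$.
The bounds on $e_k$ give $\lambda^2\le\frac{a^2}{16}[(1-0.43a)^2+0.1a^2]$ and
\begin{equation}
\label{eq:norms}
\begin{gathered}
\|c\|\le0.14,\quad\|(e_k/k)\|_*\le0.127a\le0.14,\\
\|e^-\|_*\le0.53,\quad\|e^+\|_*\le0.56,\quad\lambda\le\min\{\tfrac a4,0.18\}.
\end{gathered}
\end{equation}

\emph{Step 2: a priori bounds.}
Start from $z_k=c_k$, with any admissible control, and write $z=re^{\ii\theta}$.
Since $\int\sin^2(x-\theta)\,d\mu\le1-r^2$,
\[
\dot r\le-r+3r(1-r^2)+0.35\sqrt{1-r^2}.
\]
The right side is negative at $r=0.86$.
Hence $r\le0.86$ and $|F|\le2.93$.
For $Z\coloneqq\|(z_k)\|$, telescoping in~\eqref{eq:modes} gives
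\[
\tfrac14\tfrac d{dt}Z^2=-\sum_{k\ge2}k|z_k|^2+\tfrac12\operatorname{Re}(Fz\bar z_2)\le-2Z^2+\tfrac12|F|rZ .
\]
Thus $|z_2|\le Z\le0.63$ at all times.

\emph{Step 3: the barrier.}
While $r>0$, write $z_ke^{-\ii k\theta}=c_k+\xi_k$ with $\xi_k=p_k+\ii q_k$.
Then $\xi_0=0$, and $s\coloneqq\xi_1=r-c_1$ is real.
Set $P=\|p\|$, $Q=\|q\|$, and $X=\|\xi\|\le0.77$.
Write
\[
he^{-\ii\theta}=-\keq+g+\ii\omega,\qquad Fe^{-\ii\theta}=b+\ii\omega,
\]
so that $b=a+\varphi$ with $\varphi\coloneqq Ks+g$.
The constraint on $h$ gives
\begin{equation}
\label{eq:disc}
g\ge\keq-\kappa>0,\qquad g^2+\omega^2\le2\keq g .
\end{equation}
By~\eqref{eq:modes} and~\eqref{eq:bessel}, for $k\ge1$,
\begin{multline}
\label{eq:xi}
\dot\xi_k/k=-k\xi_k-\ii\dot\theta(c_k+\xi_k)+c_1(\varphi e_k^-+\ii\omega e_k^+)\\
+\tfrac12\big[(b+\ii\omega)\xi_{k-1}-(b-\ii\omega)\xi_{k+1}\big].
\end{multline}
Its imaginary part for $k=1$ reads
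\begin{equation}
\label{eq:theta}
2r\dot\theta=\omega(1+c_2+p_2)-bq_2 .
\end{equation}
Define
\[
\B\coloneqq s+\sum_{k\ge2}(-1)^{k-1}\frac{e_kp_k}k-\frac{X^2}4 .
\]
If $\B\ge0$, then $s\ge X^2/4-0.127aX\ge-(0.127a)^2$, so $r\ge0.41a$.
As $\B(0)=0$, it suffices to bound $\dot\B$ below by a positive constant wherever $\B=0$.

Let $\Gamma\coloneqq c_1\sum_{k\ge1}(-1)^{k-1}e_ke_k^-$.
Differentiate~\eqref{eq:bessel} in $a$, multiply by $(-1)^{k-1}e_k$, and sum over $k\ge1$.
The terms in $dc_k/da$ with $k\ge2$ cancel, leaving $\Gamma=(1+ae_2/2)\Psi'(a)=(1+ae_2/2)/K$.

Now multiply the real part of~\eqref{eq:xi} by $(-1)^{k-1}e_k$ and sum over $k\ge1$.
By the identity for $\Gamma$, the linear terms reduce to $\Gamma\varphi-(1+ae_2/2)s=\Gamma g$.
Next, multiply~\eqref{eq:xi} by $\bar\xi_k$, sum the real parts over $k\ge2$, and subtract.
With all sums over $k\ge2$, the result is
\begin{align*}
\dot\B={}&\Gamma g+\sum k|\xi_k|^2-\tfrac s2\,(e_2\varphi+bp_2+\omega q_2)\\
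&+\sum\big((-1)^{k-1}-c_1\big)\big(\varphi e_k^-p_k+\omega e_k^+q_k\big)\\
&+\dot\theta\sum\big((-1)^{k-1}+c_1\big)e_kq_k .
\end{align*}

\emph{Step 4: the sign.}
Suppose $\B=0$.
Then $|s|\le0.14P+0.1925X\le0.26$, and $|b|\le Kr+\kappa\le2.6$.
By~\eqref{eq:disc}, the first two terms of $\dot\B$ add up to at least $0.47(g^2+\omega^2)+2X^2$.
For the remaining terms of the first line,
\begin{align*}
\tfrac12e_2|s\varphi|&\le0.046(gX+X^2)\le0.03g^2+0.07X^2,\\
\tfrac12|s|\,|bp_2+\omega q_2|&\le1.3|s|P+0.13|\omega|Q .
\end{align*}
By~\eqref{eq:norms}, the second line is bounded in modulus by
\[
0.79gP+2.37|s|P+0.83|\omega|Q .
\]
By~\eqref{eq:theta} and $\lambda/(2r)\le0.305$, the third line is bounded by
\[
\frac{\lambda}{2r}\big(1.63|\omega|+(3r+0.35)Q\big)Q\le0.5|\omega|Q+0.38Q^2 .
\]
Finally, $XP\le P^2+Q^2/2$ gives $3.67|s|P\le1.23P^2+0.36Q^2$.
Altogether,
\begin{multline*}
\dot\B\ge\big(0.44g^2-0.79gP+0.70P^2\big)\\
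+\big(0.47\omega^2-1.46|\omega|Q+1.19Q^2\big).
\end{multline*}
Both quadratic forms are positive definite, and $g\ge\keq-\kappa$.
Hence $\B\ge0$ and $r\ge0.41a$ for all time.
\end{proof}

\subsection{The threshold at strong coupling}

Fix $c>0$, and let
\[
\kappa=K-\varepsilon,\qquad\varepsilon\coloneqq\sqrt{K\Lambda},\qquad\Lambda\coloneqq c\log K .
\]
Two lengths matter: the width $\ell\coloneqq\varepsilon^{-1/2}$ of the synchronized cluster, and the distance $x_0\coloneqq\sqrt{8\varepsilon/K}=\sqrt{8\Lambda}\,\ell$ beyond which the control can pull an oscillator away from it.
Both are $K^{-1/4+o(1)}$.
Below, $o(1)$ refers to $K\to\infty$, and constants do not depend on $K$, the control, or the initial state.

Given an angle $\theta(t)$, write $Fe^{-\ii\theta}=b+\ii\omega$ and $\gamma(x)\coloneqq1-\cos x$.
The density $f(t,x)\coloneqq\mu(t,\theta+x)$ solves
\begin{equation}
\label{eq:frame}
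\partial_tf=f''-\big((v+\beta)f\big)',\quad v\coloneqq-b\sin x-\omega\gamma,
\end{equation}
where $\beta\coloneqq\omega-\dot\theta$ and primes now denote derivatives in $x$.
The flow of $v$ is affine in the variable $\cot(x/2)$, a form of the M\"obius structure described in~\cite{MMS}.

The following heuristic guides both proofs.
Noise carries a fraction $e^{-2\Lambda}$ of the oscillators past $x_0$.
These slip once around the circle, and spend a fraction $x_0$ of that trip far from the cluster.
They lower $|z|$ by about $x_0e^{-2\Lambda}$, while the control overcomes the self-coupling once $1-|z|$ is of order $x_0^2$.
The balance $e^{-2\Lambda}\approx x_0$ gives $c=1/8$.

\begin{proposition}
\label{prop:escape}
If $c<1/8$ and $K$ is large, then no state is trapped.
\end{proposition}

\begin{proof}
Once $K|z|\le\kappa$, the control $h=-Kz$ turns~\eqref{eq:kuramoto} into the heat equation and remains admissible.
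It thus suffices to reach $1-|z|\ge\varepsilon/K=x_0^2/8$.
We may assume that $z(0)$ is real and $1-z(0)<x_0^2/8$.

We prescribe $b(t)$ and $\omega(t)$, and take $\theta(0)=0$, $\dot\theta=\omega$, and $h\coloneqq F-Kz$.
Then $f$ is the law of the diffusion $dx=v\,dt+\sqrt2\,dB$.
With $A\coloneqq\E\gamma(x)$ and $S\coloneqq\E\sin x$, we have $ze^{-\ii\theta}=1-A+\ii S$.
The control is admissible as long as
\begin{equation}
\label{eq:admissible}
(K-KA-b)^2+(KS-\omega)^2\le\kappa^2 .
\end{equation}

\emph{Step 1: concentration.}
Take $b=K$ and $\omega=0$, so that $\dot A\le1-K\E\sin^2x$.
For $t\le1/\varepsilon$ this gives $A\le x_0^2/4$, and~\eqref{eq:admissible} holds because $S^2\le2A$.
At some time in this interval, $\E\sin^2x\le x_0^2\varepsilon/K$.
Restart the clock at that time, and lift $x$ to $\R$ with $x(0)\in(-\pi,\pi]$.
Since $\Prob(\cos x(0)<0)\le A(0)\to0$, we have $x(0)/x_0\to0$ in probability.

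\emph{Step 2: the rotating field.}
Fix $\eta\in(0,1)$ such that $J\coloneqq(1+\eta)^2+8\eta$ satisfies $2cJ<1/4$.
Let $\tau\coloneqq\varepsilon t$ and $G(y)\coloneqq(1+\eta)y-y^3$.
Let $\xi$ solve $d\xi/d\tau=|G(\xi)|+\eta$ with $\xi(0)=0$, until the time $\tau_1$ at which $\xi=2$.
Keep $\xi=2$ until $\tau_2\coloneqq\tau_1+1$.
Take
\[
b=\varepsilon(1+\eta+\xi^2),\qquad\omega=-4\varepsilon\xi/x_0 .
\]
Then $\omega^2=2K\varepsilon\xi^2$, and $y\coloneqq x/x_0$ satisfies
\begin{equation}
\label{eq:y}
dy=\big[-(1+\eta+\xi^2)y+2\xi y^2+o(1)\big]d\tau+\frac{dB_\tau}{2\sqrt\Lambda},
\end{equation}
with $o(1)$ locally uniform in $y$.
By Gronwall's lemma, $\sup_{\tau\le\tau_2}|y|\to0$ in probability.

As long as $A\le x_0^2$, the bound $|S|\le\vartheta x_0+(2A\,\Prob(|y|>\vartheta))^{1/2}$, valid for every $\vartheta>0$, shows that $S=o(x_0)$.
The left side of~\eqref{eq:admissible} is then at most
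\[
(K-b)^2+\omega^2+o(K\varepsilon)=K^2-2(1+\eta+o(1))K\varepsilon<\kappa^2 .
\]
If $A$ reaches $x_0^2$ by time $\tau_2$, then at the first such time $1-|z|=(1+o(1))x_0^2$, and we are done.

\emph{Step 3: phase slips.}
Let $\mathcal A$ be the event that $x$ hits $\pi$ by time $\tau_2$.
We bound its probability from below by the usual change of measure~\cite{FreidlinWentzell}.
Let $\widetilde\Prob$ be the law obtained by adding the drift $d\xi/d\tau+G(\xi)$ to~\eqref{eq:y} on $[0,\tau_1]$.
By Girsanov's theorem, its entropy relative to $\Prob$ is
\[
2\Lambda\!\int_0^2\!\frac{(|G|+G+\eta)^2}{|G|+\eta}\,dy\le8\Lambda\!\int_0^2\!(G_++\eta)\,dy=2\Lambda J .
\]
The limiting equation now has the solution $\xi$, so $y(\tau_1)\to2$ in $\widetilde\Prob$-probability.
After $\tau_1$, It\^o's formula for $w\coloneqq x_0\cot(x/2)$ gives, while $|w|\le2$,
\[
dw=\big[(5+\eta)w-8+O(\Lambda^{-1})\big]d\tau+O(\Lambda^{-1/2})\,dB_\tau .
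\]
Here $w(\tau_1)\to1$, and the limiting solution crosses zero within time $1/2$.
Therefore $\widetilde\Prob(\mathcal A)\to1$.
The entropy inequality $-\widetilde\Prob(\mathcal A)\log\Prob(\mathcal A)\le2\Lambda J+\log2$ yields
\begin{equation}
\label{eq:slip}
\Prob(\mathcal A)\ge K^{-2cJ-o(1)} .
\end{equation}

Suppose that $A\le x_0^2$ up to time $\tau_2$.
Choose a smooth periodic $\psi$ with $0\le\psi\le1$ and $\psi(\pi)=1$ that vanishes where $\gamma\le1$.
Then $|\psi''+v\psi'|\le C\varepsilon\gamma/x_0$.
Dynkin's formula, stopped when $x$ hits $\pi$, gives
\[
\Prob(\mathcal A)\le A(0)+\frac{C}{x_0}\int_0^{\tau_2}A\,d\tau\le Cx_0=K^{-1/4+o(1)} .
\]
This contradicts~\eqref{eq:slip}, so $A$ does reach $x_0^2$.
\end{proof}

No control can improve on this construction.

\begin{proposition}
\label{prop:trap}
If $c>1/8$ and $K$ is large, then the density proportional to $e^{2\varepsilon\cos x}$ is trapped.
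More precisely, $1-|z(t)|\le C/\varepsilon$ for every admissible control and all $t\ge0$.
\end{proposition}

\begin{proof}
\emph{Step 1: bounds on the drift.}
Write $z=re^{\ii\theta}$ and use this $\theta$ in~\eqref{eq:frame}.
Initially $1-r\le C\ell^2$.
We work on the maximal time interval on which
\begin{equation}
\label{eq:bootstrap}
1-r\le\Lambda^{1/4}\ell^2 .
\end{equation}
There $Kr-\kappa=(1+o(1))\varepsilon$.
The constraint $|b+\ii\omega-Kr|\le\kappa$ gives $b\ge(1-o(1))\varepsilon$ and $b^2+\omega^2\le2Kb$.

Differentiating $\int f\sin x=0$ in time gives
\[
\beta r=-b\int\gamma f\sin x+\omega\int\gamma f\cos x .
\]
Since $\int\gamma f=1-r$, it follows that
\begin{equation}
\label{eq:beta}
\beta^2\le CKb(1-r)^2\le C\Lambda^{-1/2}b .
\end{equation}
Also, $v=-Kr\sin x+\operatorname{Im}\big(he^{-\ii\theta}(e^{-\ii x}-1)\big)$.
For $x=x_0y$ with $|y|\le1$, this implies
\begin{equation}
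\label{eq:inward}
\begin{aligned}
-v\operatorname{sgn}x&\ge2\sin\tfrac{|x|}2\,\big(Kr\cos\tfrac x2-\kappa\big)\\
&\ge\varepsilon|x|\,(1-y^2-o(1)).
\end{aligned}
\end{equation}

\emph{Step 2: a weighted norm.}
We have $8c\int_0^1y(1-y^2)\,dy=2c>1/4$.
We can therefore fix $\eta>0$, an integer $n\ge4$, and an even $\chi\in C_c^\infty(-1,1)$ such that $\chi(0)>0$, $0\le\chi\le(1-\eta)(1-y^2)_+$, and
\begin{equation}
\label{eq:exponent}
\varrho\coloneqq8c\int_0^1y\chi(y)\,dy>\frac14\Big(1+\frac1n\Big).
\end{equation}
Define $U$ on $[-\pi,\pi]$ by $U(0)=0$ and $U'(x)=\varepsilon x\chi(x/x_0)$.
It is smooth and periodic.
It equals $\varrho\log K$ for $|x|\ge x_0$, and $\varepsilon x^2/C\le U\le\varepsilon x^2/2$ for $|x|\le x_0$.
By~\eqref{eq:inward}, and because $|\chi'|^2\le C\chi$ for nonnegative $\chi\in C_c^2$,
\begin{equation}
\label{eq:U}
vU'\le-(1+\eta)U'^2,\quad|U''|+|U'/x|\le C\varepsilon\sqrt\chi .
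\end{equation}
Set $\phi\coloneqq fe^U$ and
\[
E\coloneqq\int\gamma^{n-1}\phi^n,\qquad D\coloneqq\int\gamma^{n-1}\phi^{n-2}\phi'^2 .
\]
Since $f(0)\le C\ell^{-1}e^{-2\varepsilon\gamma}$ and $U\le\frac32\varepsilon\gamma$, we have $E(0)\le C\ell^{n-1}$.

\emph{Step 3: evolution of $E$.}
By~\eqref{eq:frame},
\begin{multline*}
\partial_t\phi=\phi''-(2U'+\beta)\phi'-(v\phi)'\\
+\big(U'^2-U''+(v+\beta)U'\big)\phi .
\end{multline*}
Multiply by $n\gamma^{n-1}\phi^{n-1}$ and integrate.
The weight is chosen so that $\omega$ drops out of the transport term.
Indeed, $\gamma\,(v/\gamma)'=b$, and hence
\[
-n\int\gamma^{n-1}\phi^{n-1}(v\phi)'=-(n-1)bE .
\]
The terms $\phi''-2U'\phi'$ contribute
\[
-n(n-1)D+\int\big[(\gamma^{n-1})''+2(\gamma^{n-1}U')'\big]\phi^n .
\]
The term $-\beta\phi'$ contributes at most $D+C\beta^2E$, and $\beta U'\le\frac\eta2U'^2+C\beta^2$.
By~\eqref{eq:beta}, $(n-1)b-C\beta^2\ge2\varepsilon$ for large $K$.
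Using~\eqref{eq:U}, we obtain
\[
\dot E\le-D-2\varepsilon E+\!\int\!\Big[\frac C{x^2}+C\varepsilon\sqrt\chi-\eta\varepsilon^2x^2\chi^2\Big]\gamma^{n-1}\phi^n .
\]
For a large constant $R$, the bracket is at most $\varepsilon$ where $|x|\ge R\ell$, because $\sup_{s\ge0}(Cs-\eta R^2s^4)\to0$ as $R\to\infty$.
Where $|x|\le R\ell$, it is at most $C/x^2$.
Thus
\begin{equation}
\label{eq:Edot}
\dot E\le-D-\varepsilon E+C\int_{|x|\le R\ell}|x|^{2n-4}\phi^n .
\end{equation}

On an interval $I$ of length $s$, and for every $\vartheta>0$,
\[
\int_I\phi^n\le\vartheta s^2\int_I\phi^{n-2}\phi'^2+C_\vartheta s^{1-n}\Big(\int_I\phi\Big)^n .
\]
To see this, cut $I$ into sufficiently many equal pieces.
On each, apply Poincar\'e's inequality to $\phi^{n/2}-\min\phi^{n/2}$ and bound $\min\phi$ by the mean of $\phi$.
We use this inequality on $I=\pm[s,2s]$ with $s=2^{-j}R\ell$, $j\ge1$, where $\int_I\phi\le e^{R^2/2}$.
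Multiply by $s^{2n-4}$ and sum over $j$, which is possible since $n>3$.
For small $\vartheta$, the last term of~\eqref{eq:Edot} is then at most $D+C\ell^{n-3}$.
Hence $\dot E\le-\varepsilon E+C\ell^{n-3}$, and $E\le C\ell^{n-1}$ throughout the interval.

\emph{Step 4: conclusion.}
By H\"older's inequality and~\eqref{eq:exponent},
\begin{align*}
1-r=\int\gamma f&\le E^{1/n}\,\big\|\gamma^{1/n}e^{-U}\big\|_{L^{n/(n-1)}}\\
&\le C\ell^{1-1/n}\big(\ell^{1+1/n}+K^{-\varrho}\big)\le C\ell^2 .
\end{align*}
For large $K$ this is strictly better than~\eqref{eq:bootstrap}, so the maximal interval is $[0,\infty)$.
\end{proof}

\subsection{Cell-sorting of two species}

In the regularized cell-sorting model of~\cite{KMP,Giunta}, $N=2$ and $W_{22}=0$.
Assumption~(V) holds, and $\bar\mu_2$ is the only stationary state of $\G$, so $\kappa^\star=0$.
For any nonzero cross-interaction, every stationary state is therefore globally $\delta$-stabilizable for all $\delta\in(0,\delta_1^\star)$.
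By~\cite[Cor.~IV.2]{KMP}, $\delta_1^\star=+\infty$ when $\bar\mu_2$ is nonuniform.
Each sorted pattern can thus be approached from every initial condition, at any prescribed exponential rate, by acting on one species.

\section{Conclusion}
\label{sec:conclusion}

Local stabilization through one species depends on which modes the cross-interaction transmits.
Under~(V), global stabilization depends in addition on one number, the critical coupling.
In the Kuramoto model, this number is determined by the equilibria for $K\le3$.
For large $K$ it is determined by rare phase slips, and there is a range of couplings in which desynchronization is possible, but neither along equilibria nor by shaping the energy through the order parameter.

We do not know the first value of $K$ at which $\kappa^\star<\keq$.
It also remains open whether the switched controller can always be replaced by a continuous feedback, and what takes the place of Theorem~\ref{thm:threshold} when~(V) fails.

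\end{document}
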